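# The optimal convergence bound of a two-level iterative algorithm for symmetric three-temperature energy linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Huang and Xu bounded the convergence factor of the physical-variable based coarsening two-level (PCTL) algorithm in terms of two spectral parameters $\rho_s$ and $\rho_1$. In their setting (symmetric, strictly diagonally dominant three-temperature M-matrices, with exact block solves), we determine the best possible bound in these parameters. For $\rho_1>1$ it is the value of a convex minimization problem in two real variables. It is strictly below the earlier bound, and systems with at most five cells approach it. We give it in closed form on several parameter regions, including all of $\rho_1\ge36$. Its distance from one is within a factor three of $1-\rho_s+\rho_1^{-1/2}$. We also prove a bound computed from the matrix entries, which is uniform in the mesh size and the coupling strength when the radiation and ion conductances are at most a fixed multiple of the electron conductance.

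## 1. Introduction

This paper determines the worst-case convergence factor of the PCTL algorithm [11] for the three-temperature (3-T) linear system

$$
Ax:=\begin{bmatrix}A_r&0&-C_r\\0&A_i&-C_i\\-C_r&-C_i&A_e\end{bmatrix}
\begin{bmatrix}x_r\\x_i\\x_e\end{bmatrix}=\begin{bmatrix}b_r\\b_i\\b_e\end{bmatrix}.\tag{1.1}
$$

The blocks are $n\times n$, where $n$ is the number of cells, and the indices refer to radiation, ions and electrons. As in [3], where the coupling blocks are written $D_{e\alpha}=-C_\alpha$, we assume throughout that:

1. each $A_\alpha=(a^\alpha_{jl})$, $\alpha=r,i,e$, is a symmetric positive definite (SPD) M-matrix;
2. each $C_\alpha=\operatorname{diag}(c_j^\alpha)$, $\alpha=r,i$, has a positive diagonal;
3. $A$ is strictly diagonally dominant.

Such systems occur in radiation hydrodynamics. The PCTL algorithm of Xu, Mo and An [11] solves them through scalar subproblems, with the electron temperature as the coarse variable. Multigroup and adaptive versions appear in [12, 4].

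The closest earlier result is due to Hao, Huang and Xu [3, Theorem 3.10]. Let $E$ be the error propagator of one cycle, let $\rho_s$ measure the coupling, and let $\rho_1$ measure the quality of the interpolation; see (2.2). They proved

$$
\|E\|_A\le\kappa:=1-\frac{\alpha_s}{\beta_s},\qquad
\alpha_s=\frac{\rho_s+2-\sqrt{\rho_s^2+4\rho_s}}2,\qquad
\beta_s=1+\frac{(\rho_1-1)\rho_s}{1-\rho_s}.\tag{1.2}
$$

We know of no later improvement.

General two-level theory provides identities for the convergence factor of a given matrix [2, 10], but it does not evaluate the worst case over the class (1.1). The PCTL interpolation is of the type used in reduction-based AMG by MacLachlan, Manteuffel and McCormick [5], and the inequalities in Lemma 3.1 belong to that theory; see also [6, 13]. When exact fine-variable relaxation is adjacent to the coarse correction, that theory gives the bound $1-\rho_1^{-1/2}$. In the cycle of [3], a coarse-variable relaxation lies between these two steps, and Theorem 4.1 shows that this bound fails for $\rho_1<4$.

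Our main result, Theorem 3.6, identifies the supremum $\kappa_*$ of $\|E\|_A$ for every prescribed $0<\rho_s<1$ and $\rho_1>1$. The case $\rho_1=1$ is elementary (Remark 3.7). Thus no further improvement is possible in these two parameters. With $\mu=\sqrt{\rho_1}\ge6$, the answer is

$$
\kappa_*=\begin{cases}
\rho_s(1-\rho_s),&\rho_s\le\dfrac2{\mu+1},\\[2mm]
\rho_s(1-\rho_s)+\left(\dfrac{(\mu+1)\rho_s-2}{\mu-1}\right)^2,&\dfrac2{\mu+1}\le\rho_s\le\dfrac{\mu+1}{2\mu},\\[2mm]
\rho_s-\dfrac1\mu,&\rho_s\ge\dfrac{\mu+1}{2\mu}.
\end{cases}\tag{1.3}
$$

For all $\mu>1$, the gap $1-\kappa_*$ is comparable to the sum $(1-\rho_s)+\rho_1^{-1/2}$. The gap in (1.2) is at most $(1-\rho_s)/(\rho_s(\rho_1-1))$.

The upper bound uses scalar multipliers for quadratic constraints, as in the S-procedure [7]. The extremal examples come from the dual optimality conditions, in the spirit of performance estimation [1]. We then realize these examples as M-matrices of the form (1.1).

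Section 2 describes the equations and the algorithm. Section 3 proves the optimal bound. Section 4 evaluates it and gives a bound in terms of the matrix entries, and Section 5 concludes.

## 2. The 3-T equations and the PCTL algorithm

### 2.1. The 3-T energy equations

With frozen coefficients, the equations can be written as

$$
\begin{aligned}
m_\alpha\partial_tT_\alpha-\nabla\cdot(\sigma_\alpha\nabla T_\alpha)&=\omega_\alpha(T_e-T_\alpha),\qquad\alpha=r,i,\\
m_e\partial_tT_e-\nabla\cdot(\sigma_e\nabla T_e)&=\omega_r(T_r-T_e)+\omega_i(T_i-T_e),
\end{aligned}
$$

with positive capacities $m_\alpha$, conductivities $\sigma_\alpha$ and exchange rates $\omega_\alpha$. Backward Euler with a two-point flux finite volume scheme leads to (1.1). Our proofs use only properties 1–3.

### 2.2. The PCTL algorithm

Let $\mathbf1$ be the vector of ones, and set

$$
p^\alpha=A_\alpha^{-1}C_\alpha\mathbf1,\qquad P_\alpha=\operatorname{diag}(p^\alpha),\qquad P=(P_r,P_i,I)^T,\qquad A_c=P^TAP.
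$$

One cycle, in the order of [3, Algorithm 2.1], has three steps. All solves are exact.

1. **Pre-smoothing.** Solve the $r$ and $i$ block equations for $x_r,x_i$, and then the $e$ block equation for $x_e$.
2. **Coarse correction.** Replace $x$ by $x+PA_c^{-1}P^T(b-Ax)$.
3. **Post-smoothing.** Solve for $x_e$, and then for $x_r,x_i$.

For $\alpha=r,i$, put $W_\alpha=P_\alpha C_\alpha$ and $F_\alpha=P_\alpha A_\alpha P_\alpha$. Sums over $\alpha$ always run over $r,i$. Define

$$
K=\sum_\alpha C_\alpha A_\alpha^{-1}C_\alpha,\quad W=\sum_\alpha W_\alpha,\quad S=A_e-K,\quad N=W-K,\quad L=A_e-W.\tag{2.1}
$$

Since $P_\alpha^{-1}A_\alpha^{-1}C_\alpha=F_\alpha^{-1}W_\alpha$, the parameters of [3] are

$$
\rho_s=\lambda_{\max}(A_e^{-1}K),\qquad \sqrt{\rho_1}=\max_{\alpha=r,i}\lambda_{\max}(W_\alpha^{-1}F_\alpha).\tag{2.2}
$$

The Schur complement $S$ is SPD, so $0<\rho_s<1$.

## 3. Convergence of the PCTL algorithm

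Inequalities between symmetric matrices refer to the semidefinite order. Inequalities between vectors are entrywise. We write $\mathbf e_j$ for the unit vectors. Fix $0<\rho<1$ and $\mu>1$, and put $\varepsilon=\mu-1$.

### 3.1. Reduction to the electron variable

**Lemma 3.1.** *We have $0<p^\alpha<\mathbf1$, $L\mathbf1>0$ and $L>0$. If $\rho_1\le\mu^2$, then*

$$
0\le N\le\varepsilon K,\qquad N\le S,\qquad A_c\le S+\varepsilon N.\tag{3.1}
$$

*If all eigenvalues of both matrices $W_\alpha^{-1}F_\alpha$ lie in $\{1,\mu\}$, then $A_c=S+\varepsilon N$ and $N=\mu^{-1}\sum_\alpha(F_\alpha-W_\alpha)$.*

*Proof.* The matrix $A_\alpha^{-1}$ is nonsingular and entrywise nonnegative. Also $A_\alpha p^\alpha=C_\alpha\mathbf1>0$ and $A_\alpha(\mathbf1-p^\alpha)=(A_\alpha-C_\alpha)\mathbf1>0$. Hence $0<p^\alpha<\mathbf1$, and $L\mathbf1>(A_e-C_r-C_i)\mathbf1>0$. The off-diagonal entries of $L$ are nonpositive, so $L>0$ and $N=S-L\le S$.

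The matrix $F_\alpha-W_\alpha$ has nonpositive off-diagonal entries and zero row sums, so it is positive semidefinite. Therefore $X_\alpha=W_\alpha^{-1/2}F_\alpha W_\alpha^{-1/2}$ has spectrum in $[1,\mu]$. We have

$$
A_c=L+\sum_\alpha(F_\alpha-W_\alpha).\tag{3.2}
$$

It follows that $K$, $N$ and $A_c-S$ equal $\sum_\alpha W_\alpha^{1/2}f(X_\alpha)W_\alpha^{1/2}$ with $f(x)=1/x$, $(x-1)/x$ and $(x-1)^2/x$, respectively. The remaining claims follow by comparing these functions on $[1,\mu]$ and on $\{1,\mu\}$. ∎

The next formula is a block form of the standard two-level identities [2, 10]. We derive it directly.

**Lemma 3.2.** *The convergence factor is*

$$
\|E\|_A=Q(A_e,K,W,A_c):=1-\min_{y\ne0}\frac{y^T(A_e+WA_c^{-1}W)y}{y^TA_e(A_e-K)^{-1}A_ey}.\tag{3.3}
$$

*Proof.* Let $G$ be the error propagator of pre-smoothing, and let $T=I-PA_c^{-1}P^TA$. Post-smoothing is the $A$-adjoint of $G$, and $T$ is an $A$-orthogonal projection. Thus $\|E\|_A=\|TG\|_A^2$.

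The vector $Ge$ depends only on the electron component $x$ of the error $e$. For given $x$, the least value of $\|e\|_A^2$ is $x^TSx$, attained at $\bar e=(A_r^{-1}C_rx,A_i^{-1}C_ix,x)$. With $y=A_e^{-1}Sx$, we have

$$
Ge=\bar e-(0,0,y),\qquad AGe=(C_ry,C_iy,0),\qquad P^TAGe=Wy.
$$

Consequently $\|TGe\|_A^2=x^TSx-y^TA_ey-y^TWA_c^{-1}Wy$. Divide by $x^TSx=y^TA_eS^{-1}A_ey$ and maximize. ∎

The function $Q$ is continuous wherever $A_e$, $A_e-K$ and $A_c$ are SPD. It is invariant under a simultaneous congruence of its four arguments. On a direct sum, it is the maximum of its values on the summands.

Call a pair $(K,N)$ of symmetric matrices a **model** if

$$
0<K\le\rho I,\qquad0\le N\le\varepsilon K,\qquad N\le I-K.
$$

For a model, write $S=I-K$ and $W=K+N$, and define

$$
q(K,N)=Q(I,K,W,S+\varepsilon N)=\max_{y^TS^{-1}y=1}\left\{1-y^Ty-y^TW(S+\varepsilon N)^{-1}Wy\right\}.\tag{3.4}
$$

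Apply the congruence by $A_e^{-1/2}$ and Lemmas 3.1 and 3.2. Every system with $\rho_s\le\rho$ and $\rho_1\le\mu^2$ then yields a model with

$$
\|E\|_A\le q(K,N).\tag{3.5}
$$

### 3.2. The optimal convergence bound

For real $t,h$, put

$$
g_1=h-t^2,\qquad g_2=2t(1-t)-\varepsilon h,\qquad\Omega=\{(t,h):g_1\ge0,\ g_2\ge0\}.
$$

The set $\Omega$ is compact and convex, and both inequalities are strict at some point of it. Since

$$
\varepsilon g_1+g_2=t\bigl(2-(\mu+1)t\bigr),\tag{3.6}
$$

we have $0\le t\le2/(\mu+1)<1$ on $\Omega$. For $(t,h)\in\Omega$ and $0<k<1$, the quantity

$$
\Delta(k):=(1-\mu h)k+h-t^2=(1-t)^2k+g_1(1-k)+g_2k\tag{3.7}
$$

is therefore positive. Define

$$
\Phi(k;t,h)=k(1-k)+\frac{k(k-t)^2}{\Delta(k)},\qquad
\boxed{\ \kappa_*(\rho,\mu)=\min_{(t,h)\in\Omega}\ \sup_{0<k\le\rho}\Phi(k;t,h).\ }\tag{3.8}
$$

For fixed $k$, the function $\Delta(k)$ is concave in $(t,h)$, so $\Phi$ is convex wherever $\Delta(k)>0$. The supremum in (3.8) is thus convex and lower semicontinuous on $\Omega$, and the minimum exists.

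We first bound all models by $\kappa_*$. We then show that small models approach this value, and finally that they can be approximated by 3-T systems.

**Lemma 3.3.** *Every model satisfies $q(K,N)\le\kappa_*(\rho,\mu)$.*

*Proof.* Fix $(t,h)\in\Omega$ with $t>0$, and a vector $y$ with $y^TS^{-1}y=1$. Put

$$
z=K(K-tI)\Delta(K)^{-1}y,\qquad v=S^{-1}\bigl(Ky-(1-t)z\bigr).
$$

All functions of $K$ commute, and (3.7) gives

$$
(1-t)v-ty=S^{-1}\bigl[(K-tI)y-(1-t)^2z\bigr]=(g_1K^{-1}+g_2S^{-1})z.\tag{3.9}
$$

Completing a square, we obtain

$$
\begin{aligned}
y^TW(S+\varepsilon N)^{-1}Wy&\ge2y^TWv-v^T(S+\varepsilon N)v\\
&=y^TK^2S^{-1}y-(1-t)^2z^TS^{-1}z+v^TN(2y-\varepsilon v).
\end{aligned}
$$

Let $u=v/t$. Eliminate $y$ from the last term by (3.9), and use (3.6). This gives

$$
\begin{aligned}
v^TN(2y-\varepsilon v)
&=g_1\bigl(\varepsilon u^TNu-2u^TNK^{-1}z\bigr)+g_2\bigl(u^TNu-2u^TNS^{-1}z\bigr)\\
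&\ge-g_1\varepsilon^{-1}z^TK^{-1}NK^{-1}z-g_2z^TS^{-1}NS^{-1}z\\
&\ge-g_1z^TK^{-1}z-g_2z^TS^{-1}z.
\end{aligned}
$$

The first inequality uses $N\ge0$. The second uses $N\le\varepsilon K$ and $N\le S$. By (3.7),

$$
y^TW(S+\varepsilon N)^{-1}Wy\ge y^TK^2S^{-1}y-z^TK^{-1}S^{-1}\Delta(K)z.
$$

Since $1-y^Ty=y^TS^{-1}Ky$, the expression maximized in (3.4) is at most $y^TS^{-1}\Phi(K;t,h)y$. Hence $q(K,N)$ is at most the maximum of $\Phi(k;t,h)$ over the finitely many eigenvalues $k$ of $K$. This inequality extends to $t=0$ by continuity. The eigenvalues lie in $(0,\rho]$, so minimizing over $\Omega$ proves the lemma. ∎

**Lemma 3.4.** *For every $\theta<\kappa_*(\rho,\mu)$, there is a model of order three with $\operatorname{rank}N\le1$ and $q(K,N)>\theta$.*

*Proof.* The sets $\{(t,h)\in\Omega:\Phi(k;t,h)\le\theta\}$, $0<k\le\rho$, are compact convex subsets of the plane with empty intersection. By Helly's theorem [8, §21], three of them already have empty intersection. So there are $k_1,k_2,k_3\in(0,\rho]$, not necessarily distinct, with

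$$
\theta':=\min_{(t,h)\in\Omega}\max_j\Phi(k_j;t,h)>\theta.
$$

Let $(t,h)$ be a minimizer. This is a smooth convex program in epigraph form, and Slater's condition holds. The Kuhn–Tucker theorem [8, §28] gives $\pi_j\ge0$ and $\lambda_1,\lambda_2\ge0$ such that

$$
\sum_j\pi_j=1,\qquad\sum_j\pi_j\Phi(k_j;t,h)=\theta',\qquad\lambda_1g_1=\lambda_2g_2=0,
$$

$$
\sum_j\pi_j\nabla_{t,h}\Phi(k_j;t,h)=\varepsilon\lambda_1\nabla g_1+\lambda_2\nabla g_2.\tag{3.10}
$$

Put $\tau_j=(k_j-t)/\Delta(k_j)$ and

$$
\begin{aligned}
X&=\sum_j\pi_jk_j^2\tau_j^2,&\qquad Y&=\varepsilon^{-1}\sum_j\pi_jk_j(1-k_j)\tau_j^2,\\
B&=\sum_j\pi_jk_j^2\tau_j,&\Gamma&=\sum_j\pi_jk_j(1-k_j)\tau_j.
\end{aligned}
$$

At $k_j$ we have $\partial_h\Phi=-k_j(1-\mu k_j)\tau_j^2$ and $\partial_t\Phi=-2k_j\tau_j+2tk_j\tau_j^2$. The two components of (3.10) therefore give

$$
X+\lambda_2=Y+\lambda_1=:Z,\qquad B+\Gamma=(1-t)X+\bigl((\mu+1)t-1\bigr)Z.\tag{3.11}
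$$

Now compute $V=\sum_j\pi_jk_j\tau_j^2\Delta(k_j)$ in two ways. The definition of $\tau_j$ gives $V=B-t(B+\Gamma)$. On the other hand, (3.7), the relations $\lambda_1g_1=\lambda_2g_2=0$, and (3.6) give

$$
V=(1-t)^2X+\varepsilon g_1Y+g_2X=(1-t)^2X+t\bigl(2-(\mu+1)t\bigr)Z.
$$

Combining these with (3.11), we find

$$
B=(1-t)X+tZ,\qquad\Gamma=(\mu t-1)Z.\tag{3.12}
$$

Set $K=\operatorname{diag}(k_j)$, $y_j=\sqrt{\pi_j(1-k_j)}$ and $z_j=k_j\tau_jy_j$. If $Z>0$, let $N=zz^T/Z$. If $Z=0$, then $X=0$ and $z=0$, and we let $N=0$. Since

$$
z^TS^{-1}z=X\le Z,\qquad z^TK^{-1}z=\varepsilon Y\le\varepsilon Z,
$$

the pair $(K,N)$ is a model. Also $y^TS^{-1}y=1$.

Let $v=S^{-1}(Ky-(1-t)z)$. Then $z^Tv=B-(1-t)X$ and $z^Ty=\Gamma$. By (3.12), $Nv=tz$ and $Ny=(\mu t-1)z$. Hence $(S+\varepsilon N)v=Wy$, and

$$
y^TW(S+\varepsilon N)^{-1}Wy=y^TWv=\sum_j\pi_jk_j^2-(1-t)B+t\Gamma=\sum_j\pi_jk_j^2-V.
$$

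Substitution in (3.4) yields $q(K,N)\ge\sum_j\pi_jk_j(1-k_j)+V=\theta'$. ∎

**Lemma 3.5.** *Let $(K,N)$ be a model of order $m$ with $\operatorname{rank}N\le1$, and let $\delta>0$. There is a system (1.1) with properties 1–3, with $n=m+2$ and tridiagonal $A_r,A_i,A_e$, such that*

$$
\rho_s=\rho,\qquad\rho_1=\mu^2,\qquad\|E\|_A>q(K,N)-\delta.
$$

*Proof.* *Step 1: signs and diagonal dominance.* Write $N=uu^T$ and $\nu=u^TK^{-1}u\in[0,\varepsilon]$. Householder tridiagonalization, followed by sign changes, gives an orthogonal $U$ such that $U^TK^{-1/2}u=\sqrt\nu\,\mathbf e_1$ and $H=U^TK^{-1}U$ is tridiagonal with nonpositive off-diagonal entries. Congruence by $K^{-1/2}U$ gives

$$
q(K,N)=Q\bigl(H,\ I,\ I+\nu\mathbf e_1\mathbf e_1^T,\ H-I+\varepsilon\nu\mathbf e_1\mathbf e_1^T\bigr),\tag{3.13}
$$

where $H\ge\rho^{-1}I$ and $H\ge I+\nu\mathbf e_1\mathbf e_1^T$.

Add a small positive multiple of $I$ to $H$, and then perturb $\nu$ slightly. We can thereby make both matrix inequalities strict and arrange $0<\nu<\varepsilon$, while changing the right side of (3.13) by less than $\delta/2$.

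Now $H-I-\nu\mathbf e_1\mathbf e_1^T$ is an SPD M-matrix. It therefore maps some vector $d>0$ with $d_1=1$ to a positive vector. Let $D=\operatorname{diag}(d)$. Congruence by $D$ turns the arguments in (3.13) into

$$
\bigl(\hat H,\ D^2,\ \hat W,\ \hat H-D^2+\varepsilon\nu\mathbf e_1\mathbf e_1^T\bigr),\qquad\hat H=DHD,\quad\hat W=D^2+\nu\mathbf e_1\mathbf e_1^T,\tag{3.14}
$$

and $(\hat H-\hat W)\mathbf1>0$.

*Step 2: an auxiliary cell.* Add a cell with index $0$. For a large $M>2$, define

$$
\begin{gathered}
A_e=M^2\oplus\hat H,\qquad w=\mu\nu/\varepsilon,\qquad\gamma=\varepsilon\,(M^{-1}+w^{-1})^{-1},\\
W_r=\operatorname{diag}(M,\,w,\,d_2^2/2,\dots,d_m^2/2),\qquad
W_i=\operatorname{diag}(M,\,1-\nu/\varepsilon,\,d_2^2/2,\dots,d_m^2/2),\\
F_r=W_r+\gamma(\mathbf e_0-\mathbf e_1)(\mathbf e_0-\mathbf e_1)^T,\qquad F_i=W_i.
\end{gathered}
$$

Then $W_r+W_i=2M\oplus\hat W$ and $(A_e-W_r-W_i)\mathbf1>0$. The matrix $W_r^{-1}F_r$ has one eigenvalue $\mu$, and its other eigenvalues are $1$.

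*Step 3: the 3-T system.* For $p<1$ close to $1$, put $A_\alpha=p^{-2}F_\alpha$ and $C_\alpha=p^{-1}W_\alpha$. The row sums of $A$ are the entries of

$$
(p^{-2}-p^{-1})W_\alpha\mathbf1\quad\text{and}\quad\bigl(A_e-p^{-1}(W_r+W_i)\bigr)\mathbf1,
$$

and these are positive. So properties 1–3 hold. Since $F_\alpha\mathbf1=W_\alpha\mathbf1$, the interpolation blocks are $P_\alpha=pI$. Thus the matrices $W_\alpha,F_\alpha$ of this system are the prescribed ones, and $\rho_1=\mu^2$.

By Lemma 3.1, this system has

$$
N=\frac\gamma\mu(\mathbf e_0-\mathbf e_1)(\mathbf e_0-\mathbf e_1)^T,\qquad A_c=S+\varepsilon N.
$$

As $M\to\infty$, we have $\gamma/\mu\to\nu$. After congruence by $M^{-1}\oplus I$, the quadruple $(A_e,K,W,A_c)$ therefore converges to the direct sum of the scalar quadruple $(1,0,0,1)$ and (3.14). For large $M$, Lemma 3.2 shows that $\|E\|_A$ exceeds the value of the original model minus $\delta$. Moreover, $\rho_s\to\lambda_{\max}(H^{-1})<\rho$.

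Finally, append an isolated cell with $A_e=1$ and $F_\alpha=W_\alpha=\rho/2$, and treat it as in Step 3. This makes $\rho_s=\rho$, leaves $\rho_1$ unchanged, and does not decrease $\|E\|_A$. ∎

Inequality (3.5) and Lemmas 3.3–3.5 together prove the main result.

**Theorem 3.6.** *Let $0<\rho<1$ and $\mu>1$. For every system (1.1) with properties 1–3, $\rho_s\le\rho$ and $\rho_1\le\mu^2$, the cycle of Section 2.2 satisfies*

$$
\|E\|_A\le\kappa_*(\rho,\mu).
$$

*The bound is optimal: $\kappa_*(\rho,\mu)$ is the supremum of $\|E\|_A$ over such systems with $\rho_s=\rho$ and $\rho_1=\mu^2$. The supremum is unchanged if one also requires $n\le5$ and tridiagonal $A_r,A_i,A_e$.*

**Remark 3.7.** If $\rho_1=1$, then $W=K$ and $A_c=S$. Lemma 3.2 then gives $\|E\|_A=\max k(1-k)$, where $k$ ranges over the eigenvalues of $A_e^{-1}K$.

**Remark 3.8.** The proof of the upper bound does not use the number of fine blocks. It applies with the same $\kappa_*$ to symmetric multigroup systems with properties 1–3 in which every fine block couples only to the electron block.

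## 4. Factors affecting the efficiency of the PCTL algorithm

### 4.1. Dependence on $\rho_s$ and $\rho_1$

**Theorem 4.1.** *Let $0<\rho<1$ and $\mu>1$.*

(i) *Put $t_0=\rho$, $2/(\mu+1)$ or $1/(\mu\rho)$ in the three respective ranges of (1.3), with $\rho_s=\rho$. Formula (1.3) gives $\kappa_*(\rho,\mu)$ whenever*

$$
2t_0+\mu(1-\rho)t_0^2\le1.\tag{4.1}
$$

*This condition holds for every $\rho$ if $\mu\ge6$.*

(ii) *Put $a=(1-\rho+\mu\rho^2)/2$. If $\rho\ge1/2$, $a<1$ and $(\mu-1)a\le2(\mu\rho-1)$, then*

$$
\kappa_*(\rho,\mu)=\frac{(1-\rho+\mu\rho^2)^2}{4\mu\rho}.
$$

(iii) *The optimal bound in terms of $\rho_1=\mu^2$ alone is*

$$
\sup_{0<\rho<1}\kappa_*(\rho,\mu)=\begin{cases}\mu/4,&1<\mu\le2,\\1-1/\mu,&\mu\ge2.\end{cases}
$$

*Proof.* (i) In all three ranges, $t_0\le\min\{\rho,2/(\mu+1)\}$. Thus $(t_0,t_0^2)\in\Omega$, and at this point

$$
\Phi(k)=k(1-k)+\frac{(k-t_0)^2}{1-\mu t_0^2}
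$$

is convex in $k$. We have

$$
\Phi(\rho)-\Phi(0+)=\frac{\rho\bigl(1-2t_0-\mu(1-\rho)t_0^2\bigr)}{1-\mu t_0^2}.
$$

Under (4.1), the supremum of $\Phi$ is therefore $\Phi(\rho)$, which is the value in (1.3).

For the lower bound, use Lemma 3.3 and the scalar models

$$
q(\rho,\nu)=\rho-\frac{(1-\rho)(\rho+\nu)^2}{1-\rho+\varepsilon\nu},\qquad0\le\nu\le\min\{\varepsilon\rho,1-\rho\}.\tag{4.2}
$$

In the three ranges, take $\nu=0$, $\rho-2(1-\rho)/\varepsilon$ and $1-\rho$, respectively. These choices lie in $[0,1-\rho]$. In the last two ranges $\mu\rho>1$, so $1-\rho<\varepsilon\rho$ and the choices are admissible. They give exactly the values in (1.3).

Finally, the left side of (4.1) is at most $2t_0+\mu t_0^2(1-t_0)$, which increases on $[0,2/3]$. At $t_0=2/(\mu+1)$ it equals $1-(\mu^3-5\mu^2-\mu-3)/(\mu+1)^3$. This is less than $1$ for $\mu\ge6$.

(ii) The hypotheses give $\mu\rho>1$ and $2a-1=\rho(\mu\rho-1)>0$. Put

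$$
q_0=\frac{a^2}{\mu\rho},\qquad k_0=\frac{1-a}{\mu\rho},\qquad t=\frac\rho{\rho+a},\qquad h=\frac{a^2t^2}{2a-1}.
$$

Then $g_1=(1-a)^2h/a^2\ge0$, and $g_2\ge0$ is equivalent to $\varepsilon a\le2(\mu\rho-1)$. So $(t,h)\in\Omega$. Expanding, we get

$$
\begin{aligned}
(q_0-\Phi(k))\Delta(k)&=-\mu hk^3+\bigl[(1+\mu)h-(1-t)^2\bigr]k^2+\bigl[q_0(1-\mu h)-h\bigr]k+q_0g_1\\
&=\mu h(\rho-k)(k-k_0)^2.
\end{aligned}
$$

To check the second equality, use $\rho+k_0=(\rho+a)/(\mu\rho)$. After division by $h$, both sides have the coefficients

$$
-\mu,\qquad1+\frac1\rho,\qquad\mu\rho^2-\frac{(\rho+a)^2}{\mu\rho^2},\qquad\frac{(1-a)^2}{\mu\rho}.
$$

Hence $\kappa_*\le q_0$.

For the reverse inequality, note that $a-\mu\rho(1-a)=(\mu\rho-1)(\rho+a-1)\ge0$. We may therefore choose $\xi\in\mathbb R^2$ with $\xi_1^2=1-a$ and $\xi^T\xi=a/(\mu\rho)$. Set

$$
K=\operatorname{diag}(0,1/\mu)+\xi\xi^T,\qquad S=I-K,\qquad N=S^{1/2}\mathbf e_2\mathbf e_2^TS^{1/2}.
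$$

The trace and determinant show that $K$ has eigenvalues $\rho$ and $k_0$, and $0<k_0\le1-a\le\rho$. Clearly $N\le S$. Also $\mathbf e_2^TSK^{-1}\mathbf e_2=(K^{-1})_{22}-1=\varepsilon$, so $N\le\varepsilon K$. Thus $(K,N)$ is a model.

Here $S+\varepsilon N=S^{1/2}\operatorname{diag}(1,\mu)S^{1/2}$. The matrix $R=S^{-1/2}WS^{1/2}=I-\mathbf e_1\mathbf e_1^TS$ has rows $\xi_1\xi^T$ and $\mathbf e_2^T$. By (3.4),

$$
q(K,N)=\lambda_{\max}\bigl(K-R^T\operatorname{diag}(1,1/\mu)R\bigr)=\lambda_{\max}\bigl((1-\xi_1^2)\xi\xi^T\bigr)=q_0.
$$

Lemma 3.3 now gives $\kappa_*\ge q_0$.

(iii) By (3.8), $\kappa_*$ is nondecreasing in $\rho$. For $\rho$ close to $1$, part (ii) applies if $\mu\le2$, and the third case of (i) applies if $\mu>2$. Let $\rho\to1$. ∎

**Corollary 4.2.** *For $0<\rho_s<1$ and $\rho_1>1$, the number $\kappa_*=\kappa_*(\rho_s,\sqrt{\rho_1})$ satisfies $\kappa_*<\kappa$ and*

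$$
\tfrac13\bigl(1-\rho_s+\rho_1^{-1/2}\bigr)\le1-\kappa_*\le1-\rho_s+\rho_1^{-1/2}.
$$

*Proof.* Write $\rho=\rho_s$ and $\mu=\sqrt{\rho_1}$. The choice $t=h=0$ gives $\kappa_*\le\rho$, which is the classical rate of the smoother alone. Theorem 4.1(iii) gives $1-\kappa_*\ge1/(2\mu)$. Together these prove the left inequality. The right inequality is trivial if $\mu\rho\le1$. Otherwise it follows from (4.2) with $\nu=1-\rho$.

For the comparison with (1.2), note that $0<\alpha_s<1<\beta_s$. There are three cases.

- If $\rho\le1/2$, then $\alpha_s\le1-\rho$, so $\kappa>\rho\ge\kappa_*$.
- If $\rho>1/2$ and $\mu\le2$, then $\alpha_s<1/2$, so $\kappa>1/2\ge\kappa_*$.
- If $\mu>2$, then $\beta_s>1/(1-\rho)$, so $\kappa>\rho\ge\kappa_*$. ∎

The worst case is therefore slow only when $\rho_s$ is close to one and $\rho_1$ is large at the same time. The table gives rounded values of the two bounds.

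| $\rho_s$ | $\rho_1$ | earlier bound $\kappa$ | optimal bound $\kappa_*$ |
|---|---|---|---|
| 0.1 | 100 | 0.93918 | 0.09000 |
| 0.5 | 100 | 0.99500 | 0.40123 |
| 0.9 | 4 | 0.98571 | 0.41089 |
| 0.99 | 100 | 0.99996 | 0.89000 |

### 4.2. Dependence on the matrix entries

Any upper estimates for $\rho_s$ and $\rho_1$, such as the row-wise ones in [3, Theorem 4.1], may be inserted in Theorem 3.6. Under mesh refinement with strong coupling, however, both parameters can degenerate. Optimality shows that additional information is then needed, and the next theorem supplies one form of it.

Let $\ell\ge1$ bound the number of nonzero off-diagonal entries in each row of $A_r$ and $A_i$. Define

$$
\chi=\max_{\alpha=r,i}\ \max_{j\ne l}\ \frac{|a^\alpha_{jl}|}{|a^e_{jl}|+\min\{c_j^\alpha,c_l^\alpha\}/\ell},
$$

with $\chi=0$ if $n=1$.

**Theorem 4.3.** *Every system (1.1) with properties 1–3 satisfies*

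$$
\|E\|_A\le1-\frac1{2(1+\chi)}.
$$

*For every $\chi_0>0$, the supremum of $\|E\|_A$ over systems with $\chi\le\chi_0$ is at least $1-1/(1+\chi_0)$.*

*Proof.* Fix $\alpha\in\{r,i\}$. Write $w_j=p_j^\alpha c_j^\alpha$, $f_{jl}=p_j^\alpha p_l^\alpha|a^\alpha_{jl}|$ and $m_{jl}=\min\{w_j,w_l\}/\ell$. Since $0<p^\alpha<\mathbf1$,

$$
f_{jl}\le\chi\bigl(|a^e_{jl}|+m_{jl}\bigr).\tag{4.3}
$$

Put $N_\alpha=W_\alpha-W_\alpha F_\alpha^{-1}W_\alpha$, so that $N=N_r+N_i$. We have $u^T(F_\alpha-W_\alpha)u=\sum_{j<l}f_{jl}(u_j-u_l)^2$, and hence

$$
x^TN_\alpha x=\min_u\Bigl\{\sum_{j<l}f_{jl}(u_j-u_l)^2+\sum_jw_j(u_j-x_j)^2\Bigr\}.
$$

Distribute the second sum among the at most $\ell$ edges at each cell. On each edge, apply the Cauchy–Schwarz inequality to $x_j-x_l=(x_j-u_j)+(u_j-u_l)+(u_l-x_l)$. This gives

$$
x^TN_\alpha x\ge\sum_{j<l}\frac{f_{jl}m_{jl}}{m_{jl}+2f_{jl}}(x_j-x_l)^2.
$$

By distinguishing $f_{jl}\le\chi m_{jl}$ from the opposite case, and then using (4.3), we get

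$$
(1+2\chi)\frac{f_{jl}m_{jl}}{m_{jl}+2f_{jl}}\ge\min\{f_{jl},\chi m_{jl}\}\ge f_{jl}-\chi|a^e_{jl}|.
$$

Since $L\mathbf1>0$, we also have $x^TLx\ge\sum_{j<l}|a^e_{jl}|(x_j-x_l)^2$. Therefore $F_\alpha-W_\alpha\le(1+2\chi)N_\alpha+\chi L$. Summing over $\alpha$ and using (3.2) yields

$$
L+A_c\le(2+2\chi)L+(1+2\chi)N\le(2+2\chi)S.
$$

Now normalize $A_e=I$ by congruence, so that $L+W=I$ and $L^2\le L$. If $y^TS^{-1}y=1$ and $x=S^{-1}y$, the Cauchy–Schwarz inequality gives

$$
1=(y^TLx+y^TWx)^2\le\bigl(y^Ty+y^TWA_c^{-1}Wy\bigr)\,x^T(L^2+A_c)x\le(2+2\chi)\bigl(y^Ty+y^TWA_c^{-1}Wy\bigr).
$$

Lemma 3.2 proves the upper bound.

For the lower bound, take $1<\mu<1+\chi_0$ and $1/\mu<\rho<1$. Apply Lemma 3.5 to the scalar model $(\rho,1-\rho)$, whose value is $\rho-1/\mu$. The resulting system has a single edge. For $M\ge w$ and $p$ close to $1$, it satisfies $\chi\le\gamma/(pw)\le\varepsilon/p\le\chi_0$. Let $\delta\to0$, $\rho\to1$ and $\mu\to1+\chi_0$. ∎

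In particular, suppose that $|a^\alpha_{jl}|\le\chi_0|a^e_{jl}|$ for all $j\ne l$ and $\alpha=r,i$. Then $\|E\|_A\le1-1/(2+2\chi_0)$. For the scheme in Section 2.1, $\chi_0$ can be taken as the largest face ratio $\sigma_\alpha/\sigma_e$. The bound is then independent of the mesh, the time step and the exchange rates.

## 5. Conclusions

For symmetric 3-T systems with properties 1–3 and exact block solves, we have determined the worst-case PCTL convergence factor as a function of $\rho_s$ and $\rho_1$. Formula (3.8) covers all $\rho_1>1$, and Theorem 4.1 evaluates it for $\rho_1\ge36$ and on further explicit regions. Theorem 4.3 adds an entrywise bound whose distance from one is optimal within a factor two. Nonsymmetric couplings and inexact subsolves are not covered by this analysis.
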